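\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,parskip,hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ppv}{\mathrm{ppv}}
\newcommand{\npv}{\mathrm{npv}}
\newcommand{\qed}{\hfill\ensuremath{\square}}

\begin{document}

\centerline{\bf\LARGE Predictive Value Bounds from a Pooled Ranking}
\noindent\hrulefill
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We give a short proof of the uniform convergence bound of Vemuri and Srebro for positive and negative predictive values. When a sample and a ghost sample are ranked together, the difference between their predictive values is trapped between two centered hypergeometric counts. One exponential moment and one counting step then give a bound in terms of the order coefficient, with smaller constants than the original. A second counting argument shows that the order coefficients at levels $k$ and $n-k$, which can differ, may each be used for either predictive value.
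\end{abstract}

\section{Introduction}

A binary classifier is often built by thresholding a scoring function $f:\X\to\R$. For a random labeled example $(x,y)$, the reliability of its two possible answers is measured by the \textit{positive} and \textit{negative predictive values}
\[
\P\{y=1\mid f(x)>t\}\quad,\quad \P\{y=0\mid f(x)\le t\}\;.
\]
When $t$ is chosen so that exactly $k$ of $n$ training examples are classified as positive, the empirical versions of these quantities are no longer averages of independent terms. Vemuri and Srebro \cite[Theorem 3]{vs20} bound their errors uniformly over $k$ and over a class $\F$. Complexity is measured by the \textit{order coefficient} $\Theta(\F,n,k)$, the number of ways in which $\F$ can select the top $k$ of $n$ points. \textit{We prove this theorem, with smaller constants, from one deterministic inequality that reduces predictive values to counting the points of a fixed set in a random subset.}

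Statistics with an empirical threshold had been studied earlier in the ranking literature. Cl\'emen\c{c}on and Vayatis \cite{cv07} treat the classification error at an empirical quantile under smoothness assumptions, and Kar, Narasimhan and Jain \cite{knj15} treat precision at the top for linear scores. Both compare the empirical threshold with the population threshold and then apply a VC bound to all level sets. This comparison of nested sets is standard (see also \cite[Lemma F.19]{y26}), and we use it too. It does not by itself give the theorem of \cite{vs20}, because a population level set contains a random number of sample points, whereas \textit{the order coefficient counts sets of one size only.}

The argument in \cite{vs20} bounds the bias by integrating Hoeffding tails, passes to a ghost sample by McDiarmid's inequality, and applies McDiarmid's inequality again over a group of swaps. Two of its steps need repair. The swaps move the labels while the selected sets are held fixed, and an estimate proved at $\epsilon$ is used at $\epsilon/2$ with the same exponent. We use no result from that paper. Here the bias is bounded by a binomial standard deviation, and the fluctuation by a single exponential moment.

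Our tools are classical. Splitting a pooled sample at random goes back to Vapnik and Chervonenkis \cite{vc71}, and larger ghost samples were used by Devroye \cite{d82} and Catoni \cite{c04}. Serfling's inequality \cite{s74} was applied to such splits in \cite{dem04}. Lemma 2 rests on the simplest case of necklace bisection \cite{gw85}. Lemma 3 ends with a known deletion argument, based on \cite{hlw94} and written out in \cite[Lemma 3]{w26}. What we add is inequality \eqref{eq:key} and the comparisons between order coefficients.

\paragraph{Organization} Section 2 fixes notation and states the bound to be proved. Section 3 contains the probabilistic argument. Section 4 does the counting and derives the uniform bounds, and Section 5 concludes. The standard inequalities we use are stated in Appendix A.

\section{Setup}

Let $(x,y)\sim\P$ take values in $\X\times\{0,1\}$, and let $\F$ be a nonempty class of scoring functions. As in \cite{vs20}, each $f(x)$ has a continuous distribution, so for $0<\alpha<1$ there is a threshold $q_f(\alpha)$ with $\P\{f(x)>q_f(\alpha)\}=\alpha$. Put
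\[
\ppv(f,\alpha)=\P\{y=1\mid f(x)>q_f(\alpha)\}\quad,\quad
\npv(f,\alpha)=\P\{y=0\mid f(x)\le q_f(\alpha)\}\;.
\]
Throughout, $n\ge2$, $1\le k\le n-1$, $\alpha_k=k/n$ and $0<\delta<1$. We make the usual assumption that suprema over $\F$ are measurable.

A function $f$ ranks the indices of a finite sequence $S=((x_i,y_i))_i$ by decreasing score, with ties broken by index. Let $\phi_j(f,S)$ be the set of the first $j$ indices in this ranking. We call it a \textit{top set}; it does not depend on the labels. Write $y(A)=\sum_{i\in A}y_i$ and $T_j(f,S)=y(\phi_j(f,S))$. The order coefficient is
\[
\Theta(\F,n,k)=\max_{(x_1,\dots,x_n)\in\X^n}\bigl|\{\phi_k(f,S):f\in\F\}\bigr|\;.
\]
For an i.i.d.\ sample $S$ of size $n$, the empirical predictive values, with ties treated as in \cite[Appendix D]{vs20}, are
\[
\widehat{\ppv}(f,\alpha_k)=\frac1k\sum_{i\in\phi_k(f,S)}y_i\quad,\quad
\widehat{\npv}(f,\alpha_k)=\frac1{n-k}\sum_{i\notin\phi_k(f,S)}(1-y_i)\;.
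\]
We measure their errors on the scale of counts:
\begin{align*}
D_k^+&=k\,\sup_{f\in\F}\bigl|\widehat{\ppv}(f,\alpha_k)-\ppv(f,\alpha_k)\bigr|\;,\\
D_k^-&=(n-k)\sup_{f\in\F}\bigl|\widehat{\npv}(f,\alpha_k)-\npv(f,\alpha_k)\bigr|\;.
\end{align*}
In this notation, \cite[Theorem 3]{vs20} asserts that with probability at least $1-\delta$, for all $k$,
\begin{equation}\label{eq:target}
D_k^+\le B(k)\quad\text{and}\quad D_k^-\le B(n-k)\;,
\end{equation}
where
\[
B(j)=\sqrt{2n\log\bigl(8n\,\Theta(\F,n,j)^2/\delta\bigr)}+\frac n2\sqrt{\frac{\pi}{2(n-1)}}\;.
\]
The last term exceeds $\sqrt n/2$. The theorem also records the resulting rate for VC classes, which is our Corollary 1.

We need two facts about rankings. First, a top set of a sequence meets any subsequence in a top set of that subsequence. Second, the top sets of one ranking are nested. So if $U$ is a top set of size $j+s$, with $s$ of either sign, then $\phi_j(f,S)$ is obtained from $U$ by removing $s$ points or adding $-s$ points, and
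\begin{equation}\label{eq:nest}
T_j(f,S)=y(U)-\tau s\qquad\text{for some }\tau\in[0,1]\;.
\end{equation}

\paragraph{Example} The two coefficients in \eqref{eq:target} can differ. On $\X=(0,1)$, let $\F$ consist of the functions $x\mapsto x+\mathbf 1\{x=a\}$ for $a\in\X$. Any of $n$ distinct points can be ranked first, but only two indices can ever be ranked last. Hence $\Theta(\F,n,1)=n$ and $\Theta(\F,n,n-1)=2$.

\section{Large deviation bound}

In this section $k$ is fixed. We compare the sample with a ghost sample that is $r$ times as large, where $r$ is a positive integer. The case $r=1$ suffices for Theorem 2. We begin with the bias.

\textbf{Lemma 1} : \textit{If $S'$ is an i.i.d.\ sample of size $rn$, then for every $f\in\F$}
\[
\Bigl|\tfrac1r\,\E\,T_{rk}(f,S')-k\cdot\ppv(f,\alpha_k)\Bigr|\le\tfrac12\sqrt{n/r}\;.
\]

\textit{Proof.} The points of $S'$ with score above $q_f(\alpha_k)$ form a top set $U$. Its size is binomial with $rn$ trials and mean $rk$, and $\E\,y(U)=rk\cdot\ppv(f,\alpha_k)$. By \eqref{eq:nest}, $\E|T_{rk}(f,S')-y(U)|\le\E\bigl||U|-rk\bigr|\le\frac12\sqrt{rn}$. \qed

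\textbf{Theorem 1} : \textit{Let $0<\gamma<1$, and put}
\[
G=\Theta\bigl(\F,(r+1)n,(r+1)k\bigr)\quad,\quad
V_r(j)=\frac{(r+1)^2}{2r^2}\,\min\Bigl\{\frac{rn+1}{r+1}\,,\,(r+1)j\Bigr\}\;.
\]
\textit{Each of the following holds with probability at least $1-\gamma$:}
\[
D_k^+\le\sqrt{V_r(k)\log(4G/\gamma)}+\tfrac12\sqrt{n/r}\quad,\quad
D_k^-\le\sqrt{V_r(n-k)\log(4G/\gamma)}+\tfrac12\sqrt{n/r}\;.
\]

\textit{Proof.} Draw a pool of $(r+1)n$ i.i.d.\ examples and, independently, a uniformly random set $I$ of $n$ of its indices. The subsequences $S$ and $S'$ indexed by $I$ and by its complement are independent i.i.d.\ samples. For a set $A$ of indices, let
\[
W(A)=|A\cap I|-\frac{|A\setminus I|}{r}=\frac{r+1}{r}\Bigl(|A\cap I|-\frac{|A|}{r+1}\Bigr)\;.
\]

Given $f$, let $C$ be its top set of size $(r+1)k$ \textit{in the pool}, and split $C$ by label into $C_0$ and $C_1$. Then $C\cap I$ and $C\setminus I$ are top sets of $S$ and $S'$, of sizes $k+s$ and $rk-s$ for some integer $s$. Applying \eqref{eq:nest} to each gives $\tau,\tau'\in[0,1]$ such that
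\[
T_k(f,S)-\tfrac1rT_{rk}(f,S')=W(C_1)-(\tau+\tau'/r)\,s\;.
\]
Since $(1+1/r)s=W(C)=W(C_0)+W(C_1)$, the right side lies between $W(C_1)$ and $-W(C_0)$. Therefore
\begin{equation}\label{eq:key}
\bigl|T_k(f,S)-\tfrac1rT_{rk}(f,S')\bigr|\le\max\bigl\{|W(C_0)|,|W(C_1)|\bigr\}\;.
\end{equation}

Condition on the pool. As $f$ varies, $C_0$ and $C_1$ range over at most $2G$ sets $A$. These sets do not depend on $I$, and each has size at most $(r+1)k$. By Serfling's inequality, each satisfies $\E_I\,e^{\pm\lambda W(A)}\le e^{\lambda^2V/4}$, where $V=V_r(k)$.

Now let $Z=\sup_f|T_k(f,S)-\frac1r\E\,T_{rk}(f,S')|$. For $\lambda>0$, Jensen's inequality over $S'$ and \eqref{eq:key} give
\[
\E\,e^{\lambda Z}\le\E\sup_f e^{\lambda|T_k(f,S)-T_{rk}(f,S')/r|}
\le\E\sum_A\bigl(e^{\lambda W(A)}+e^{-\lambda W(A)}\bigr)\le4G\,e^{\lambda^2V/4}\;.
\]
Markov's inequality with $\lambda=2t/V$ yields $\P\{Z>t\}\le4Ge^{-t^2/V}$. Since $D_k^+\le Z+\frac12\sqrt{n/r}$ by Lemma 1, the first bound follows.

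For the second bound, read every ranking backwards and exchange the two labels, both here and in Lemma 1. The sets selected from the pool are then the complements of the sets $C$. They have size $(r+1)(n-k)$, and there are still at most $G$ of them. \qed

\section{Uniform convergence bound}

It remains to express the order coefficient of the pool through that of the sample.

\textbf{Lemma 2} : $\Theta(\F,2n,2k)\le n\,\Theta(\F,n,k)^2$.

\textit{Proof.} Fix $2n$ points, let $C$ be a top set of size $2k$, and let $J_a=\{a+1,\dots,a+n\}$ for $0\le a\le n$. The count $|C\cap J_a|$ changes by at most one at each step, and its values at $a=0$ and $a=n$ sum to $2k$. So it equals $k$ for some $a<n$. For this $a$, the sets $C\cap J_a$ and $C\setminus J_a$ are top sets of size $k$ in two subsequences of length $n$. There are $n$ choices for $a$, and then at most $\Theta(\F,n,k)$ choices for each set. \qed

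\textbf{Theorem 2} : \textit{With probability at least $1-\delta$, for all $k=1,\dots,n-1$}
\[
\max\{D_k^+,D_k^-\}\le\sqrt{(n+1)\log\bigl(8n^2\,\Theta(\F,n,k)^2/\delta\bigr)}+\tfrac12\sqrt n\;\le\;B(k)\;.
\]

\textit{Proof.} Take $r=1$ and $\gamma=\delta/(2n)$ in Theorem 1, note that $V_1(j)\le n+1$, and apply Lemma 2 and a union bound. For the second inequality, let $M=\log(8n\,\Theta(\F,n,k)^2/\delta)$. Since $n^2\le8^{n-1}$, we have $(n+1)\log n\le(n-1)\log(8n)\le(n-1)M$. Hence $(n+1)(M+\log n)\le2nM$. \qed

This proves the ppv half of \eqref{eq:target}, which is the half worked out in \cite{vs20}. The npv half is left there to the same argument. That argument would count the sets of $n-k$ \textit{lowest} scores, and their number is $\Theta(\F,n,k)$, so Theorem 2 also gives the npv bound in this natural form.

As printed, however, \eqref{eq:target} uses $\Theta(\F,n,n-k)$, which counts the sets of $n-k$ \textit{highest} scores. To cover the printed form, we replace Lemma 2 by a count that works for both coefficients. Let
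\[
\theta_k=\min\{\Theta(\F,n,k),\,\Theta(\F,n,n-k)\}\;.
\]

\textbf{Lemma 3} : \textit{Let $m=\min\{k,n-k\}$ and $u=\log_2\theta_k$. If $u<m$, then}
\[
\Theta(\F,4n,4k)\le4n\,\theta_k\Bigl(\frac{4n}{m-u}\Bigr)^{u}\;.
\]

\textit{Proof.} See Appendix B. \qed

Inserting this count into Theorem 1 with $r=3$ gives a bound that contains both halves of \eqref{eq:target} exactly as stated.

\textbf{Theorem 3} : \textit{With probability at least $1-\delta$, for all $k=1,\dots,n-1$ and all $f\in\F$}
\begin{align*}
\bigl|\widehat{\ppv}(f,\alpha_k)-\ppv(f,\alpha_k)\bigr|&\le\frac1k\sqrt{2n\log(8n\,\theta_k^2/\delta)}+\frac{\sqrt n}{2k}\;,\\
\bigl|\widehat{\npv}(f,\alpha_k)-\npv(f,\alpha_k)\bigr|&\le\frac1{n-k}\sqrt{2n\log(8n\,\theta_k^2/\delta)}+\frac{\sqrt n}{2(n-k)}\;.
\end{align*}

\textit{Proof.} See Appendix C. \qed

\textbf{Corollary 1} : \textit{Suppose the level sets $\{x:f(x)>b\}$, for $f\in\F$ and $b\in\R$, have VC dimension at most $d$, where $1\le d\le n/2$. Then the two bounds of Theorem 3, and likewise those given by \eqref{eq:target}, are respectively}
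\[
O\left(\frac1{\alpha_k}\sqrt{\frac{d\log(n/d)+\log(1/\delta)}{n}}\right)\quad\textit{and}\quad
O\left(\frac1{1-\alpha_k}\sqrt{\frac{d\log(n/d)+\log(1/\delta)}{n}}\right)\;.
\]

\textit{Proof.} If $t$ is the $j$th largest score, then $\phi_j(f,S)$ is determined by $\{i:f(x_i)>t\}$ and $\{i:f(x_i)\ge t\}$. Both are cut out of the sample by level sets, so the Sauer--Shelah lemma gives $\Theta(\F,n,j)\le(en/d)^{2d}$ for every $j$. Finally, $\log n\le d\log(en/d)=O(d\log(n/d))$. \qed

The dimension in \cite{vs20} is defined through the sign patterns of $(f(x_i))_i-b$ as both $f$ and $b$ vary, and Corollary 1 reads $b$ as a common threshold. The printed range $b\in\R^n$ would realize every pattern, so that no class would have finite dimension.

The usual VC-subgraph dimension is a valid choice of $d$ when $\F$ is closed under adding constants. It cannot be used in general, as an example of a standard kind shows (compare \cite[Chapter 4]{d99}). Let $x$ be uniform on $(0,1)$, let $y$ be an independent fair bit, and let $A_1,A_2,\dots$ list the finite unions of rational intervals. The functions $f_j(x)=3j+2\cdot\mathbf 1\{x\in A_j\}+x$ increase pointwise with $j$, so their VC-subgraph dimension is one. All have ppv equal to $1/2$. Yet almost surely one of them ranks every positive example first, so its empirical ppv at $k=\lfloor n/4\rfloor$ is $1$ with probability tending to one.

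\section{Conclusion}

The difficulty with empirical predictive values is that the selected set changes when examples move between the sample and the ghost sample. Selecting from the pool removes this dependence, and by \eqref{eq:key} the only cost is that each selected set is counted twice, once for each label. Lemma 1, Theorem 1 and Lemma 2 then give confidence bands for both predictive value curves, with Serfling's inequality as the only concentration bound. Lemma 3 lets either order coefficient serve for both bands, which yields the bound \eqref{eq:target} of Vemuri and Srebro in its printed form.

\section*{A. Useful inequalities}

\textbf{Theorem (Serfling's inequality \cite{s74}; see \cite[Proposition 2.2]{bm15})} : \textit{Let $A\subseteq[N]$, and let $I$ be a uniformly random $n$-element subset of $[N]$. For all real $\lambda$,}
\[
\log\E\exp\Bigl(\lambda\Bigl(|A\cap I|-\frac{n|A|}{N}\Bigr)\Bigr)\le\frac{\lambda^2}{8}\,n\Bigl(1-\frac{n-1}{N}\Bigr)\;.
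\]
The cited statement has $\lambda>0$, and negative $\lambda$ follows by complementing $A$. The hypergeometric law of $|A\cap I|$ is symmetric in $n$ and $|A|$, so the left side is also at most $\lambda^2|A|/8$. These two bounds give the two terms of the minimum in $V_r$.

\textbf{Theorem (Hoeffding's inequality)} : \textit{If $Y$ is binomial with $n$ trials, then $\P\{|Y-\E Y|>t\}\le2e^{-2t^2/n}$ for all $t>0$.}

\textbf{Theorem (Sauer--Shelah lemma)} : \textit{A family of subsets of $[n]$ with VC dimension at most $d$, where $1\le d\le n$, has at most $(en/d)^d$ members.}

\textbf{Theorem (One-inclusion bound \cite{hlw94})} : \textit{Let $\C$ be a family of subsets of a finite set, with VC dimension at most $u$. The number $e(\C)$ of unordered pairs of members that differ in exactly one point is at most $u|\C|$.}

We recall the usual induction on the ground set. Delete a point, let $\mathcal U$ be the family of resulting sets, and let $\mathcal D$ consist of those that arise twice. Then $|\C|=|\mathcal U|+|\mathcal D|$, and $\mathcal D$ is empty or has dimension at most $u-1$. Hence $e(\C)\le e(\mathcal U)+e(\mathcal D)+|\mathcal D|\le u|\C|$.

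\section*{B. Proof of Lemma 3}

Choose $j\in\{k,n-k\}$ with $\Theta(\F,n,j)=\theta_k$, and note that $m\le j\le n-m$. Fix $4n$ points. For an index $p$, let $\C_p$ be the family of sets $\{i:f\text{ ranks }i\text{ before }p\}$ for $f\in\F$. A nonempty top set is determined by its lowest-ranked index $p$ and a member of $\C_p$. It therefore suffices to show that $|\C_p|\le\theta_k(4n/(m-u))^u$.

Let $J$ be a set of $m$ indices other than $p$. In the subsequence indexed by $J\cup\{p\}$, replace $x_p$ by $n-m$ adjacent copies of itself, which gives an element of $\X^n$. An index of $J$ that was ranked before $p$ now precedes all the copies, so its rank is at most $m$. Any other index of $J$ follows all the copies, so its rank exceeds $n-m$. The top set of size $j$ thus reveals which indices of $J$ were ranked before $p$. It follows that the members of $\C_p$ have at most $\theta_k$ distinct intersections with $J$. Since $J$ was arbitrary and $\theta_k=2^u<2^m$, the VC dimension of $\C_p$ is at most $u$.

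Now delete points from the ground set $[4n]\setminus\{p\}$ one at a time. A deletion merges exactly those pairs of sets that differ only at the deleted point, and it does not increase the dimension. By the one-inclusion bound, when $i$ points remain, some deletion keeps at least a fraction $1-u/i$ of the sets. When $m$ points remain, at most $\theta_k$ sets are left. Hence
\[
\log\frac{|\C_p|}{\theta_k}\le\sum_{i=m+1}^{4n-1}\log\frac{i}{i-u}\le\sum_{i=m+1}^{4n-1}\frac{u}{i-u}\le u\log\frac{4n}{m-u}\;.
\]
\qed

\section*{C. Proof of Theorem 3}

Fix $k$, let $m$ and $u$ be as in Lemma 3, and put
\[
\ell=\log\theta_k\quad,\quad L=\log(8n/\delta)\quad,\quad Q=4\ell+2L\;.
\]
By a union bound over $k$, it suffices to show that with probability at least $1-\delta/n$
\begin{equation}\label{eq:goal}
\max\{D_k^+,D_k^-\}\le\sqrt{nQ}+\tfrac12\sqrt n\;.
\end{equation}
Both errors are at most $n$, so we may assume $Q\le n$.

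Let $D$ be the error on the smaller side of the threshold: $D=D_k^+$ if $k\le n/2$, and $D=D_k^-$ otherwise. One way to obtain \eqref{eq:goal} is to show that
\begin{equation}\label{eq:small}
D\le\sqrt{3n\ell}+\tfrac12\sqrt n\qquad\text{with probability at least }1-\delta/(2n)\;.
\end{equation}
Indeed, with $Y=\sum_{i=1}^ny_i$, every $f$ satisfies $k(\widehat{\ppv}-\ppv)-(n-k)(\widehat{\npv}-\npv)=Y-\E Y$ at level $\alpha_k$. By Hoeffding's inequality, $|D_k^+-D_k^-|\le|Y-\E Y|\le\sqrt{nL/2}$ except with probability at most $\delta/(4n)$. Moreover, $\sqrt{3\ell}+\sqrt{L/2}\le\sqrt Q$ by the Cauchy--Schwarz inequality.

If $m^2\le3n\ell$, then \eqref{eq:small} holds because $D\le m$. So assume $m^2>3n\ell$. As $3\ell\ge2u$, we get
\begin{equation}\label{eq:u}
u<\frac{m^2}{2n}\le\frac m4\;.
\end{equation}
We use Theorem 1 with $r=3$ and $\gamma=\delta/(2n)$, so that $V_3(j)=\min\{\frac23(n+\frac13),\frac{32}9j\}$. Put $\rho=n/(2(m-u))$. Lemma 3 gives $G\le4n\,\theta_k(8\rho)^u=4n\,\theta_k^4\rho^u$, and therefore
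\[
H:=\log(4G/\gamma)=L+\log G\le Q+\ell\log_2\rho\;.
\]

\textit{Case 1: $\ell\log_2\rho\le Q/2$.} Then $H\le\frac32Q$. With probability at least $1-\delta/n$, both errors are at most
\[
\sqrt{(n+\tfrac13)Q}+\sqrt{n/12}\le\sqrt{nQ}+\tfrac16+\sqrt{n/12}\le\sqrt{nQ}+\tfrac12\sqrt n\;,
\]
where the first step uses $Q\le n$. This is \eqref{eq:goal}.

\textit{Case 2: $\ell\log_2\rho>Q/2$.} Since $Q/2\ge2\ell$, we have $\rho>4$, and so $H\le3\ell\log_2\rho\le\frac32\ell\rho$. By \eqref{eq:u} and $\rho>4$, we have $\frac34m<m-u<n/8$. Thus $m<n/6$, and \eqref{eq:u} improves to $u<m/12$. Hence
\[
V_3(m)\,H\le\frac{32m}{9}\cdot\frac{3\ell\rho}{2}=\frac83\cdot\frac{m}{m-u}\cdot n\ell\le\frac{32}{11}\,n\ell\le3n\ell\;,
\]
and Theorem 1 gives \eqref{eq:small}. \qed

\end{document}
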